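\documentclass[english]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{How Many Dimensions Does a Haar Scattering Remove?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured Haar scattering is piecewise orthogonal, so locally it removes no dimension. We prove that globally it removes almost all of them. For every non-negative signal of size $d=2^J$, the coefficients of order at least $pJ$ are determined by the $d^{1-4p+h(p)+o(1)}$ largest samples, up to a relative error $(\log d)^{-1/2+o(1)}$, where $h$ is the binary entropy. Both exponents are optimal for $0.157\le p<1/2$. It follows that the image of the positive unit ball has a transition at the resolution $(\log d)^{-1/2}$. At the resolution $(\log d)^{-a}$, its metric entropy is of order $d\log\log d$ if $a>1/2$, and lies between $d^{0.32}$ and $d^{0.82}$ if $0<a<1/2$. We also compute the largest effective rank of the scattering features over all data distributions. It is exactly $d^{h(\sin^2(\pi/8))}\approx d^{0.601}$.

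\medskip\noindent
Keywords: scattering transform, Haar wavelet, deep network, dimension reduction, metric entropy, uncertainty principle
\end{abstract}

\section{Introduction}

The non-linearities of a deep network are expected to shrink the set of possible signals before a classifier is applied. A simple model in which to examine this belief is the Haar scattering network of Cheng, Chen and Mallat \cite{CCM14,CCM16}. Each layer replaces pairs of values by their sum and their absolute difference. These authors proved that the normalized transform is a contraction which preserves the norm, and that it multiplies each input by an orthogonal matrix depending on this input. It is thus an isometry in a neighborhood of almost every signal, and it can only shrink the space by folding it. We ask how much is gained by these foldings. If nothing is known about a non-negative signal of size $d$, how many numbers are needed to specify its scattering transform with a small error?

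Existing theory approaches the size of a scattering representation through the decay of its energy with the order, which is the number of absolute values used to compute a coefficient. After the energy conservation theorem of Mallat \cite{Mallat}, exponential decay was proved for wavelet networks on Sobolev signals \cite{Waldspurger,WGB}, for time-frequency networks \cite{CzajaLi}, and on a fixed discrete domain \cite{Getter}. F\"uhr and Getter \cite{FG} showed that it can be arbitrarily slow for wavelets, in the absence of regularity. For a Haar scattering, a Gaussian approximation in \cite{CCM16} suggests that high orders can be dropped. This cannot hold for all signals: a Dirac produces $d$ equal coefficients, most of which have an order close to half the depth. Other works optimize the contraction for a given distribution \cite{MW}, or compress scattering vectors numerically \cite{BM}. H\"aberle and B\"olcskei \cite{HB} measure a feature map by its separation capacity, which they express through dimensions of linear spans. This capacity is maximal for any piecewise orthogonal map. To our knowledge, no reduction of dimension valid for all signals was known for a Haar scattering.

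Section \ref{sec:high} proves that high order coefficients may carry much energy, but carry little information. They are nearly functions of a few large samples of the signal, and we find the exact trade-off between the order and the number of samples. The proof follows the energy along random paths in the network. It produces a cut of small energy, which separates the small samples from the high orders. Section \ref{sec:escape} constructs two families of signals which are almost not contracted. They show that neither the number of samples nor the error can be improved in its exponent.

Section \ref{sec:dim} derives the size of the scattering range. At a fixed precision, and down to a precision close to $(\log d)^{-1/2}$, every scattering vector can be coded with $d^{0.82}$ bits. Beyond this precision more than $d$ bits are needed. These results are asymptotic, and their constants give no information at the image sizes used in \cite{CCM16}. The last result holds at every size: it gives the exact maximum of the effective rank of the features.

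\section{High Order Haar Scattering}\label{sec:high}

\subsection{Structured network}

We consider the structured Haar scattering of \cite[Section 3.1]{CCM16}, with arbitrary row pairings, at the maximum depth $J=\log d$. For a smaller depth, the results apply separately to each group of $2^J$ vertices. Logarithms are in base $2$, and $h(p)=-p\log p-(1-p)\log(1-p)$.

The pairings arrange the vertices as the leaves of a binary tree. We label them by $n\in\{0,1\}^J$, so that the $j$-th pairing acts on the bit $n_j$. A \emph{node} of layer $j$ is a word
\[
v=(q_1,\dots,q_j\,;\,n_{j+1},\dots,n_J),\qquad 0\le j\le J .
\]
Its \emph{order} is $|v|=q_1+\dots+q_j$. A \emph{gate} of layer $j\geq1$ is specified by $q_1,\dots,q_{j-1}$ and $n_{j+1},\dots,n_J$. Its inputs are the two nodes of layer $j-1$ obtained with $n_j=0,1$, and its outputs are the two nodes of layer $j$ obtained with $q_j=0,1$. It computes
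\begin{equation}\label{gate}
(a,b)\longmapsto \Big(\frac{a+b}{\sqrt2},\frac{|a-b|}{\sqrt2}\Big).
\end{equation}
For an input $x\in\R_+^d$, we write $x[v]$ for the value at the node $v$, and $U_jx$ for the vector of values of layer $j$. In the notation of \cite{CCM16}, $U_j=2^{-j/2}S_j$. The output is $Ux=U_Jx$. Each gate is a contraction which preserves the norm, so
\[
\|U_jx\|=\|x\|\quad\text{and}\quad\|U_jx-U_jx'\|\le\|x-x'\| .
\]
Without the absolute value, $U_j$ becomes an orthogonal matrix $W_j$, and $W_J$ is the Walsh transform.

Let $B_+=\{x\in\R^d_+:\|x\|\le1\}$. The \emph{metric entropy} $H_J(\epsilon)$ is the logarithm of the smallest number of Euclidean balls of radius $\epsilon$ which cover $U(B_+)$. It is the number of bits needed to code a scattering vector with an error $\epsilon$. All $o(1)$ terms refer to $J\to\infty$, the other parameters being fixed.

\subsection{Dependence on the largest samples}

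Let $P_p$ be the orthogonal projection on the output nodes of order at least $pJ$. The trade-off is described by
\[
\gamma(p)=1-4p+h(p).
\]
This function decreases on $[1/17,1]$ and vanishes at $1/2$. It equals $1$ at the positive root $p_0=0.156\ldots$ of $h(p)=4p$. The following theorem shows that high orders almost ignore a perturbation which is spread over many samples, even if it has as much energy as the signal.

\begin{theorem}\label{thm:main}
Let $p_0<p\le1/2$ and $\eta>0$. If $J$ is large enough then, for all $x,x'\in\R_+^d$,
\begin{equation}\label{main}
\|P_p(Ux-Ux')\|^2\le d^{\gamma(p)+\eta}\,\|x-x'\|_\infty^2+J^{-1+\eta}\big(\|x\|^2+\|x'\|^2\big).
\end{equation}
\end{theorem}

This is an effect of the absolute values, and not only of the positivity of the input. Indeed, $x(n)=d^{-1/2}(1+(-1)^{n_1+\dots+n_J})$ is non-negative, and half of its Walsh energy is at the order $J$. Thus (\ref{main}) is false for $W_J$, with $x'=0$.

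Let $x_K$ be obtained by keeping the $K$ largest samples of $x$, with any fixed rule for ties, and by setting the others to zero. The worst error made on high orders by this truncation is
\[
E_J(p,\beta)=\sup_{x\in B_+}\|P_p(Ux-Ux_K)\|\qquad\text{with } K=\lceil d^\beta\rceil .
\]
It is at most $1$, since $U$ is a contraction. The next theorem computes it on both sides of the curve $\beta=\gamma(p)$.

\begin{theorem}\label{thm:sharp}
Let $p_0<p<1/2$ and $0<\beta<1$. Then
\[
E_J(p,\beta)=
\begin{cases}
1-o(1)&\text{if }\beta<\gamma(p),\\
J^{-1/2+o(1)}&\text{if }\beta>\gamma(p).
\end{cases}
\]
\end{theorem}

The upper bound for $\beta>\gamma(p)$ follows from (\ref{main}), because $\|x-x_K\|_\infty^2\le1/K$. The lower bounds are proved in Section \ref{sec:opt}. Since $E_J$ is non-increasing in $p$, they also show that no $\beta<1$ is sufficient when $p\le p_0$.

\subsection{Energy paths and cuts}

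A \emph{path} is a pair $(n,q)\in\{0,1\}^J\times\{0,1\}^J$. It visits the nodes $v_j=(q_1,\dots,q_j;n_{j+1},\dots,n_J)$, and goes through one gate per layer. The \emph{energy path} of $x\neq0$ is the following random path. We draw $v_0$ with probability $x[v_0]^2/\|x\|^2$, and at each gate we choose an output with a probability proportional to its squared value. Let $g_j$ be the energy of the $j$-th gate, that is, the sum of the squares of its inputs, or of its outputs. A path with non-zero values has probability
\[
\|x\|^{-2}\prod_{j=0}^Jx[v_j]^2\Big/\prod_{j=1}^Jg_j .
\]
The probability of visiting $v$ is $x[v]^2/\|x\|^2$. By the symmetry of this formula, the path can also be drawn backward, by choosing an input of each gate with a probability proportional to its squared value.

The exponent $\gamma(p)$ comes from the following lemma. An energy path cannot take differences in much more than one quarter of the layers unless its amplitude decreases.

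\begin{lemma}\label{lem:drift}
For a node $v$ of layer $j$, let $\psi_x(v)=\log x[v]^2+4|v|-j$. There is an absolute constant $c>0$ such that, for $0<\delta\le1$ and $0\le i<k\le J$, the energy path of $x$ satisfies
\[
\Pr\big[\psi_x(v_k)-\psi_x(v_i)\ge\delta(k-i)\big]\le2e^{-c\delta^2(k-i)} .
\]
\end{lemma}

\begin{proof}
We use the classical bounds $2s\le h(s)\le2\sqrt{s(1-s)}$ for $0\le s\le1/2$ (see \cite{Topsoe}). Let $a,b$ be the inputs of the $j$-th gate and $t_j=2ab/(a^2+b^2)$. Since $a,b\ge0$, we have $0\le t_j\le1$. The increment $\psi_x(v_j)-\psi_x(v_{j-1})$ is the sum of
\[
Y_j=4q_j-1+t_j-\log\frac{g_j}{x[v_j]^2}
\qquad\text{and}\qquad
Y_j'=\log\frac{g_j}{x[v_{j-1}]^2}-t_j .
\]
The gate is determined by either of $v_{j-1}$ and $v_j$, so $Y_j$ is a function of $v_j$ and $Y'_j$ is a function of $v_{j-1}$. Given $v_0,\dots,v_{j-1}$, the bit $q_j$ equals $1$ with probability $(1-t_j)/2$. Hence
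\[
\E[Y_j\mid v_0,\dots,v_{j-1}]=1-t_j-h\Big(\frac{1-t_j}2\Big)\le0 .
\]
Given $v_j,\dots,v_J$, the two inputs have probabilities $s=a^2/(a^2+b^2)$ and $1-s$, with $2\sqrt{s(1-s)}=t_j$. Hence
\[
\E[Y'_j\mid v_j,\dots,v_J]=h(s)-t_j\le0 .
\]
Since $\sqrt u+\sqrt{1-u}\le\sqrt2$, the corresponding conditional expectations of $2^{|Y_j|/2}$ and $2^{|Y_j'|/2}$ are at most $6$. By a second order Taylor expansion, those of $e^{\lambda Y_j}$ and $e^{\lambda Y'_j}$ are at most $e^{C\lambda^2}$ for $0\le\lambda\le1/4$, with an absolute $C\ge1$. We multiply these bounds forward for $Y$ and backward for $Y'$. Markov's inequality with $\lambda=\delta/(4C)$ shows that each of the two sums over $i<j\le k$ reaches $\delta(k-i)/2$ with probability at most $e^{-\delta^2(k-i)/(16C)}$.
\end{proof}

There are about $d^{h(p)}$ outputs of order $pJ$, so an energy path which ends among them typically has $\psi_x(v_J)\ge-\gamma(p)J-o(J)$. By Lemma \ref{lem:drift}, it is unlikely to start from a sample whose energy is much below $d^{-\gamma(p)}$.

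This does not yet prove (\ref{main}), because a perturbation need not follow the energy. Wherever the signal dominates it, the signal fixes the signs in (\ref{gate}) and the perturbation propagates linearly. It can thus be handed from one component of the signal to another, along a path which none of them would follow. Section \ref{sec:combs} shows that this does happen. The next theorem controls all paths, and shows that such a relay transmits a fraction at most $J^{-1+o(1)}$ of the energy.

\begin{theorem}\label{thm:cut}
Let $p_0<p\le1/2$ and $\eta>0$, and let $J$ be large enough. For $x,x'\in\R^d_+$ with $\|x\|^2+\|x'\|^2=1$, set $\mu(v)=x[v]^2+x'[v]^2$. There is a set $Z$ of nodes, with
\[
\sum_{v\in Z}\mu(v)\le J^{-1+\eta},
\]
which meets every path such that $\mu(v_0)\le d^{-\gamma(p)-\eta}$ and $|v_J|\ge pJ$.
\end{theorem}

The proof is in Appendix \ref{app:cut}. It identifies nodes, called corners, at which the energy is distributed differently toward the input and toward the output. Outside a negligible set of nodes, each of the paths to be cut has a number of corners proportional to $J$. An energy path has on average at most a small power of $J$.

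\begin{proof}[Proof of Theorem \ref{thm:main}]
By homogeneity we may assume that $\|x\|^2+\|x'\|^2=1$. Let $Z$ be given by Theorem \ref{thm:cut}, and let $z_j$ be the sum of $\mu$ over its nodes of layer $j$. A node is \emph{live} if a path segment which avoids $Z$, endpoints included, joins it to an output of order at least $pJ$. Let $e_j$ be the sum of $(x[v]-x'[v])^2$ over the live nodes of layer $j$.

If a gate has a live output then each of its inputs is live or belongs to $Z$. Gates are contractions, and $(x[v]-x'[v])^2\le\mu(v)$ by positivity, so $e_j\le e_{j-1}+z_{j-1}$. Every output of order at least $pJ$ is live or belongs to $Z$. Therefore
\[
\|P_p(Ux-Ux')\|^2\le e_J+z_J\le e_0+J^{-1+\eta}.
\]
A live input has $\mu(v)>d^{-\gamma(p)-\eta}$. There are at most $d^{\gamma(p)+\eta}$ such inputs, so $e_0\le d^{\gamma(p)+\eta}\|x-x'\|_\infty^2$.
\end{proof}

\section{Signals Which Escape Contraction}\label{sec:escape}

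Lower bounds require large sets of signals whose distances are preserved. We build them from tensor products of
\[
\mathbf e_0=(1,0),\qquad \mathbf e_1=(0,1),\qquad \mathbf f=(2^{-1/2},2^{-1/2}).
\]
On a tensor product of $J$ non-negative factors, the layer $j$ applies (\ref{gate}) to the $j$-th factor. It maps $\mathbf e_0$ and $\mathbf e_1$ to $\mathbf f$, and $\mathbf f$ to $\mathbf e_0$. Section \ref{sec:combs} adds such products so that all signs are frozen. Section \ref{sec:cubes} adds them so that they almost never meet.

\subsection{Superposed combs}\label{sec:combs}

Dirac combs are the classical extremal signals of the discrete uncertainty principle \cite{DS}. Each dyadic comb becomes constant at one layer of the network, so a sum of $J+1$ combs can dominate a perturbation at every layer.

\begin{proposition}\label{prop:combs}
There is an absolute constant $c>0$ such that, for all $J\ge1$ and $\epsilon>0$,
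\[
H_J(\epsilon)\ge d\,\log\frac{c}{\epsilon\sqrt{J\log(J+2)}} .
\]
\end{proposition}

\begin{proof}
Let $c_i=\mathbf e_0^{\otimes i}\otimes\mathbf f^{\otimes(J-i)}$ and $x^*=\sum_{i=0}^Jc_i$. The Gram matrix $\langle c_i,c_j\rangle=2^{-|i-j|/2}$ has row sums at most $6$, so $\|x^*\|^2\le6(J+1)$. All the vectors $W_jc_i$ are non-negative, and $W_jc_j$ is constant, equal to $d^{-1/2}$. Let
\[
Q=\{r\in\R^d:\ \|W_jr\|_\infty\le d^{-1/2}\text{ for }0\le j\le J\}.
\]
If $r\in Q$ then $W_j(x^*+r)\ge0$ for all $j$, so the absolute values have no effect and $U(x^*+r)=W_J(x^*+r)$. Moreover $\|x^*+r\|\le5\sqrt J$. Thus $U(B_+)$ contains an isometric copy of $Q/(5\sqrt J)$.

\v{S}id\'ak's inequality \cite{Sidak} states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of the measures of the slabs. We use the covariance $\sigma^2d^{-1}I$, with $\sigma^{-2}=2\ln(J+2)$. Each of the $(J+1)d$ slabs which define $Q$ has measure at least $1-1/(J+2)$, so $Q$ has measure at least $e^{-d}$. Its volume is therefore at least $e^{-d}(2\pi\sigma^2/d)^{d/2}$. A ball of radius $\epsilon$ has volume at most $(2\pi e\epsilon^2/d)^{d/2}$, so a covering needs at least $(e^{-3/2}\sigma/(5\epsilon\sqrt J))^d$ balls.
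\end{proof}

\subsection{Random subcubes}\label{sec:cubes}

A \emph{random subcube} of parameter $p$ is a tensor product of $J$ independent factors, equal to $\mathbf e_0$, $\mathbf e_1$, $\mathbf f$ with probabilities $p$, $p$, $1-2p$. The next theorem shows that many of them can cross the network together, with almost no interaction.

\begin{theorem}\label{thm:cubes}
Let $p_0<p<1/2$, $0<\kappa<h(p)-2p$ and $N=\lceil d^\kappa\rceil$. For $J$ large enough, there are non-negative signals $u_1,\dots,u_N$ with disjoint supports, and non-negative vectors $y_1,\dots,y_N$ with disjoint supports, such that
\begin{equation}\label{cubes}
\Big\|U\Big(\sum_ra_ru_r\Big)-\sum_ra_ry_r\Big\|\le\frac2J\,\|a\|\qquad\text{for all }a\in\R^N_+ .
\end{equation}
All of them have norms in $[1-2J^{-2},1]$. Moreover $\max_r\|u_r\|_\infty^2\le d^{2p-1+o(1)}$, and each $y_r$ is supported on orders within $J^{2/3}$ of $pJ$.
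\end{theorem}

The proof, in Appendix \ref{app:cubes}, is a random coding argument in the manner of Shannon. The exponent $h(p)-2p$ is the mutual information of the binary channel which always transmits $0$ correctly and replaces $1$ by a fair bit, when the input is $1$ with probability $2p$. Its maximum $\log(5/4)$, reached at $p=1/5$, is the capacity of this Z-channel \cite{CT}.

\subsection{Optimality of the exponents}\label{sec:opt}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:sharp}]
Suppose first that $\beta<\gamma(p)$. Since $\gamma(p)=(1-2p)+(h(p)-2p)$, we can choose $p'\in(p,1/2)$ and $0<\kappa<h(p')-2p'$ with $1-2p'+\kappa>\beta$. Apply Theorem \ref{thm:cubes} with $p'$ and $\kappa$, and let $x=N^{-1/2}\sum_ru_r\in B_+$. By (\ref{cubes}), $\|P_pUx\|=1-o(1)$. On the other hand,
\[
\|Ux_K\|^2\le K\|x\|_\infty^2\le d^{\beta-\kappa+2p'-1+o(1)}=o(1).
\]
Hence $E_J(p,\beta)=1-o(1)$.

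Now let $0<\beta<1$ be arbitrary. For $x\in B_+$, the vector $Ux$ is within $E_J(p,\beta)$ of $(I-P_p)Ux+P_pUx_K$. There are at most $d^{h(p)}$ outputs of order below $pJ$. We round down these outputs, and the $K$ samples of $x_K$, to multiples of $d^{-2}$. This adds an error at most $2/d$, and each rounded value is coded, with its position, by $O(J)$ bits. Hence
\begin{equation}\label{code}
H_J\big(E_J(p,\beta)+2/d\big)\le d^{\max(h(p),\beta)+o(1)} .
\end{equation}
The right-hand side is smaller than $d$ for large $J$. Proposition \ref{prop:combs} then gives
\[
E_J(p,\beta)+\frac2d\ge\frac c{2\sqrt{J\log(J+2)}},
\]
which is the second lower bound.
\end{proof}

\section{Dimension of the Scattering Range}\label{sec:dim}

\subsection{Metric entropy}

Low orders are cheap to code because there are few of them, and high orders because they depend on few samples. The two costs $d^{h(p)}$ and $d^{\gamma(p)}$ are equal at $p=1/4$, where $h(1/4)=0.811\ldots$ The following theorem shows that this reduction holds down to the resolution $(\log d)^{-1/2}$, and disappears beyond it.

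\begin{theorem}\label{thm:entropy}
If $0<a<1/2$ then, uniformly for $J^{-a}\le\epsilon\le1/4$,
\begin{equation}\label{coarse}
d^{\log(5/4)-o(1)}\le H_J(\epsilon)\le d^{h(1/4)+o(1)} .
\end{equation}
If $a>1/2$ then
\begin{equation}\label{fine}
H_J(J^{-a})=\big(a-\tfrac12+o(1)\big)\,d\log J .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound in (\ref{coarse}) follows from (\ref{code}) and Theorem \ref{thm:sharp}, with $p=1/4$ and $\beta$ arbitrarily close to $h(1/4)$ from above. For the lower bound, apply Theorem \ref{thm:cubes} with $p=1/5$ and any $0<\kappa<\log(5/4)$. If balls of radius $1/4$ cover $U(B_+)$ then, for large $J$, the concentric balls of radius $1/3$ cover
\[
\Big\{\sum_ra_r\,y_r/\|y_r\|:\ a\in\R_+^N,\ \|a\|\le1\Big\}.
\]
Comparing $N$-dimensional volumes shows that there are at least $(3/2)^N$ of them.

The lower bound in (\ref{fine}) is Proposition \ref{prop:combs}. For the upper bound, let $b_j=\mathbf f^{\otimes j}\otimes\mathbf e_0^{\otimes(J-j)}$. An output with $q_{j+1}=\dots=q_J=0$ is computed from layer $j$ by additions only, so $\|U_jx\|_1=\sqrt d\,\langle Ux,b_j\rangle$. The Gram matrix $\langle b_i,b_j\rangle=2^{-|i-j|/2}$ has norm at most $6$, and hence
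\[
\sum_{j=0}^J\|U_jx\|_1^2\le6d\,\|x\|^2 .
\]
Each $x\in B_+$ thus has a layer with $\|U_jx\|_1\le\sqrt{6d/J}$. We round down this layer to multiples of $\epsilon/\sqrt d$ and apply the remaining layers, which gives $Ux$ with an error at most $\epsilon$. The rounded layer is specified by $d$ non-negative integers whose sum is at most $M=\lfloor\sqrt6\,d/(\epsilon\sqrt J)\rfloor$. There are $\binom{d+M}d\le(e+eM/d)^d$ possibilities, so
\[
H_J(\epsilon)\le\log(J+1)+d\log\Big(e+\frac{e\sqrt6}{\epsilon\sqrt J}\Big),
\]
which proves (\ref{fine}).
\end{proof}

The entropy at a fixed resolution is thus polynomial in $d$, with an exponent between $0.321$ and $0.812$. We have not determined this exponent. Theorem \ref{thm:sharp} shows that the upper bound cannot be improved by another choice of $p$ and $\beta$ in (\ref{code}), but a different code may do better.

Both the absolute value and the architecture matter. The Walsh transform maps $B_+$ to a set whose entropy at the resolution $1/4$ is at least $d$. A free Haar scattering, in the sense of \cite[Section 2]{CCM16}, which pairs $2n$ with $2n+1$ at every layer is an isometry on the cone $\{x(2n)\ge x(2n+1)\ge0\}$. This cone occupies a fraction $8^{-d/2}$ of the ball, so the corresponding entropy is at least $d/2$, at any depth.

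\subsection{Effective rank}

Linear classifiers are sensitive to the spectrum of the second moment matrix of the features. For a random signal $X\in\R_+^d$ with $\E\|X\|^2=1$, this matrix $\Gamma=\E[UX\,(UX)^T]$ has eigenvalues $\lambda_i\ge0$ whose sum is $1$. Its \emph{effective rank} \cite{RV} is $2^{-\sum_i\lambda_i\log\lambda_i}$. Before scattering it can be equal to $d$, as for a Dirac at a uniformly random position.

\begin{theorem}\label{thm:rank}
For every $J\ge1$, the maximum of the effective rank of $\Gamma$ over all such $X$ is
\[
d^{\,h(\sin^2(\pi/8))}=d^{\,0.600\ldots}.
\]
It is reached by a random subcube of parameter $1/4$.
\end{theorem}

\begin{proof}
Let $A_j$ apply the matrix $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ along the bit $j$. For $k\ge j$, split $y=U_kx$ into its halves $y^0$ and $y^1$, according to the value of $q_j$. Then
\[
\sqrt2\,\langle y,A_jy\rangle=\|y^0\|^2+2\langle y^0,y^1\rangle-\|y^1\|^2=2\|y^0\|^2-\|y^0-y^1\|^2 .
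\]
For $k=j$ we have $y^0\ge y^1\ge0$ at each coordinate, so the middle expression is at least $\|x\|^2$. Each later layer applies the same norm preserving contraction to both halves, so the last expression does not decrease with $k$. It follows that $\operatorname{tr}(\Gamma A_j)\ge2^{-1/2}$ for all $j$.

The matrices $A_j$ have a common orthonormal basis of tensor products, indexed by their eigenvalues $\omega\in\{-1,1\}^J$. The diagonal of $\Gamma$ in this basis is a probability distribution, for which
\[
\Pr[\omega_j=-1]\le\frac{1-2^{-1/2}}2=\sin^2\frac\pi8 .
\]
By subadditivity, its entropy is at most $Jh(\sin^2(\pi/8))$. This diagonal is the image of the spectrum by a doubly stochastic matrix, so the entropy of the spectrum is not larger.

For a random subcube of parameter $1/4$, the factors of $UX$ are independent and equal to $\mathbf e_0$ or $\mathbf f$ with probability $1/2$. Then $\Gamma$ is the $J$-th tensor power of $\frac14\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$, whose eigenvalues are $\sin^2(\pi/8)$ and $\cos^2(\pi/8)$.
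\end{proof}

The entropy of this last matrix is familiar in quantum source coding \cite{Schumacher}, as the compression rate of two equally likely states at an angle $\pi/4$. Theorem \ref{thm:rank} shows that no data distribution makes a Haar scattering exceed this rate.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:cut}}\label{app:cut}

We may assume that $\eta\le1$. A path is \emph{ascending} if $\mu(v_0)\le d^{-\gamma(p)-\eta}$ and $|v_J|\ge pJ$. The \emph{mass} of a set of nodes is the sum of $\mu$ over it. Each layer has mass $1$. We fix, in this order,
\[
\delta=\frac\eta5,\qquad D=\Big(\frac{40}\delta+1\Big)\Big(\frac{246}\delta+2\Big),\qquad R=\big\lceil(2D)^{3/\eta}\big\rceil .
\]
Throughout, $J$ is large in terms of $\eta$ only, and $\ell=6\log J$.

\subsection{Typical nodes}

Consider a path and $i\le j\le k$. The $2^{k-i}$ nodes of layer $j$ which share the bits $q_1,\dots,q_i$ and $n_{k+1},\dots,n_J$ of the path form a \emph{block}. Since gates preserve energy, its mass does not depend on $j\in[i,k]$. Let $m(i,k)$ be the logarithm of this mass. It is determined by any one of the nodes $v_i,\dots,v_k$, and $m(j,j)=\log\mu(v_j)$.

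A node $v$ of layer $j$ is \emph{typical} if $\mu(v)>0$, if for all $i\le j\le k$
\begin{align}
m(i,k)-m(j,j)&\le k-i+\ell,\label{T1}\\
m(i,j)+m(j,k)&\le m(i,k)+m(j,j)+\ell,\label{T2}
\end{align}
and if, in the case $j=J$,
\begin{equation}\label{T3}
\mu(v)\ge2^{-\ell}\binom J{|v|}^{-1}.
\end{equation}

Fix $i\le j\le k$. In each block, the nodes which violate (\ref{T1}) carry a fraction at most $2^{-\ell}$ of the mass. To treat (\ref{T2}), view the block as a matrix with rows indexed by $q_{i+1},\dots,q_j$ and columns indexed by $n_{j+1},\dots,n_k$. The row of $v$ has mass $2^{m(j,k)}$ and its column has mass $2^{m(i,j)}$. A violation means that $\mu(v)$ is less than $2^{-\ell}$ times the product of these two masses, divided by the mass of the block. Summing over rows and columns again gives a fraction at most $2^{-\ell}$. The outputs which violate (\ref{T3}) have mass at most $(J+1)2^{-\ell}$. The non-typical nodes of all layers thus have a total mass at most
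\begin{equation}\label{atypical}
3(J+1)^3\,2^{-\ell}\le J^{-2}.
\end{equation}

For $i\le k$, define
\begin{align*}
F(i,k)&=m(i,k)-m(i,i),\\
G(i,k)&=m(i,k)-m(k,k)-4(q_{i+1}+\dots+q_k)+(k-i),\\
\Psi(i,k)&=m(k,k)-m(i,i)+4(q_{i+1}+\dots+q_k)-(k-i).
\end{align*}
The quantity $F(i,k)$ depends only on $v_i$, and $G(i,k)$ depends only on $v_k$. Along any path whose nodes have positive mass,
\begin{equation}\label{FG}
F(i,k)=G(i,k)+\Psi(i,k).
\end{equation}

A path is \emph{typical} if all its nodes are typical. On such a path, both $\Phi=F$ and $\Phi=\Psi$ satisfy
\begin{equation}\label{super}
|\Phi(i,k)|\le4(k-i)+\ell\qquad\text{and}\qquad\Phi(i,k)\ge\Phi(i,j)+\Phi(j,k)-\ell\quad\text{for }i\le j\le k .
\end{equation}
Indeed, $m(i,k)-m(i,i)$ and $m(i,k)-m(k,k)$ belong to $[0,k-i+\ell]$ by (\ref{T1}), which gives the first inequality. The second one is (\ref{T2}) for $F$, and $\Psi$ is additive. If the path is also ascending, let $r=|v_J|/J\ge p$. Then (\ref{T3}) gives $m(J,J)\ge-Jh(r)-\ell$, so
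\begin{equation}\label{rise}
\Psi(0,J)\ge\big(\gamma(p)+\eta-\gamma(r)\big)J-\ell\ge4\delta J .
\end{equation}

\subsection{Corners}

We examine paths at many scales of depth. Let $L_0=\lceil\log^2J\rceil$ and $L_s=R^sL_0$. Let $T$ be the largest integer with $L_T\le J/\log J$, and let $J'=L_T\lfloor J/L_T\rfloor$. Then $T\to\infty$, $R^T\le J$ and $J-J'\le J/\log J$.

For $0\le s\le T$, we divide $[0,J')$ into \emph{cells} of level $s$, which are intervals $[aL_s,(a+1)L_s)$. A cell of level $s\ge1$ has $R$ children of level $s-1$. There are at most $R\log J$ cells of level $T$. We write $I_s(j)$ for the cell of level $s$ which contains $j$.

Let $v$ be a node of positive mass, in a layer $j<J'$, and let $1\le s\le T$. We say that $v$ is an \emph{$s$-corner} if there exists $\theta\in[-10,10]$ such that, for all $i\le j\le k$ in the closure of $I_s(j)$,
\begin{equation}\label{corner}
G(i,j)\le\theta\,(j-i)+82L_{s-1}
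\qquad\text{and}\qquad
F(j,k)\ge(\theta+2\delta)(k-j)-41L_{s-1}.
\end{equation}
It is a \emph{corner} if it is an $s$-corner for all but at most $\sqrt T$ of the levels $1\le s\le T$. These properties depend only on $v$, and not on a path through $v$.

The first lemma uses an energy increment argument, of the kind used to prove regularity lemmas. It shows that $F$ and $\Psi$ are nearly linear at most positions and scales.

\begin{lemma}\label{lem:many}
Every typical ascending path contains at least $\delta J/6$ corners.
\end{lemma}

\begin{proof}
For $\Phi\in\{F,\Psi\}$ and a cell $I=[a,b)$, define the slope $\lambda_\Phi(I)=\Phi(a,b)/(b-a)$. It belongs to $[-5,5]$ by (\ref{super}). A cell $I$ of level $s\ge1$ is \emph{flat} if $|\lambda_\Phi(I')-\lambda_\Phi(I)|\le1/R$ for each child $I'$ and both choices of $\Phi$.

Let $j$ be a uniformly random integer in $[0,J')$, and let $X_s=5-\lambda_\Phi(I_s(j))\in[0,10]$. By (\ref{super}), $\E[X_{s-1}\mid I_s(j)]\ge X_s-\ell/L_{s-1}$. Hence
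\[
\E(X_{s-1}-X_s)^2\le\E X_{s-1}^2-\E X_s^2+\frac{20\ell}{L_{s-1}} ,
\]
and the sum over $1\le s\le T$ is at most $100+40\ell/L_0\le101$. On a cell which is not flat, the conditional expectation of $(X_{s-1}-X_s)^2$ is at least $R^{-3}$ for one of the two choices of $\Phi$. The expected number of levels at which $I_s(j)$ is not flat is thus at most $202R^3$. This number exceeds $\sqrt T$ with probability $o(1)$.

Since $\Psi$ is additive, $\lambda_\Psi(I_s(j))$ is a martingale as $s$ decreases from $T$ to $1$. Its mean is $\Psi(0,J')/J'\ge3\delta$, by (\ref{super}) and (\ref{rise}). Stop it when it first falls below $2\delta$, and let $\rho$ be the probability that this never happens. Optional stopping gives $3\delta\le2\delta+5\rho$, so $\rho\ge\delta/5$. There are therefore at least $(\delta/5-o(1))J'\ge\delta J/6$ layers $j$ for which $\lambda_\Psi(I_s(j))\ge2\delta$ at all levels $1\le s\le T$, and $I_s(j)$ is flat at all but $\sqrt T$ of them.

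It remains to show that $v_j$ is an $s$-corner if $I=I_s(j)=[a,b)$ is flat and $\lambda_\Psi(I)\ge2\delta$. Write $L=L_{s-1}$ and $\Delta(i,k)=\Phi(i,k)-\lambda_\Phi(I)(k-i)$ for $a\le i\le k\le b$. The children of $I$ cut $[i,k]$ into at most $R$ pieces. On a complete child, $\Delta\ge-L/R$. There are at most two other pieces, and on each of them $\Delta\ge-9L-\ell$. By (\ref{super}),
\[
\Delta(i,k)\ge-19L-(R+2)\ell\ge-20L .
\]
Applying this to $[a,i]$ and $[k,b]$ in
\[
0=\Delta(a,b)\ge\Delta(a,i)+\Delta(i,k)+\Delta(k,b)-2\ell
\]
gives $|\Delta(i,k)|\le41L$. Since $G=F-\Psi$, we obtain (\ref{corner}) with $\theta=\lambda_F(I)-\lambda_\Psi(I)$.
\end{proof}

The second lemma shows that, along an energy path, the parameter $\theta$ must increase from one corner to the next. Since $\theta$ is bounded, few corners can occur at each scale.

\begin{lemma}\label{lem:few}
The set of all corners has mass at most $J^{\eta/2}+1$.
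\end{lemma}

\begin{proof}
Choose a signal $y$, equal to $x$ with probability $\|x\|^2$ and to $x'$ otherwise, and draw its energy path. This path visits $v$ with probability $\mu(v)$. The mass of the corners is thus the expected number of corners on the path.

We always have $y[v_j]^2\le\mu(v_j)$. Except with probability $2(J+1)2^{-\ell}$, we also have $y[v_j]^2\ge2^{-\ell}\mu(v_j)$ for all $j$. In that case
\[
\Psi(j,k)\le\psi_y(v_k)-\psi_y(v_j)+\ell .
\]
We apply Lemma \ref{lem:drift} with $\delta/2$, and a union bound over $j$ and $k$. Since $\ell\le\delta L_0/2$, with probability at least $1-J^{-2}$ we have
\begin{equation}\label{slow}
\Psi(j,k)\le\delta(k-j)\qquad\text{whenever }k-j\ge L_0 .
\end{equation}
The other paths contribute at most $1$ to the expectation. It is enough to show that a path which satisfies (\ref{slow}) has at most $J^{\eta/2}$ corners.

Fix a cell $I$ of level $s\ge1$ and write $L=L_{s-1}$. For each $s$-corner $v_j$ with $j\in I$, choose a parameter $\theta_j$ in (\ref{corner}). Suppose that $v_j$ and $v_k$ are two of them, with $k-j\ge246L/\delta$. By (\ref{FG}), (\ref{corner}) and (\ref{slow}),
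\[
(\theta_j+2\delta)(k-j)-41L\le F(j,k)=G(j,k)+\Psi(j,k)\le(\theta_k+\delta)(k-j)+82L ,
\]
so $\theta_k\ge\theta_j+\delta/2$. A sequence of $s$-corners in $I$ with this spacing thus has at most $40/\delta+1$ terms. Selecting one greedily from the left, we cover the layers of all $s$-corners in $I$ by at most $40/\delta+1$ intervals of length $246L/\delta$. They belong to at most $D$ children of $I$.

Now fix a set of at most $\sqrt T$ exceptional levels. Descending the tree of cells, we see that at most
\[
(R\log J)\;D^T\,R^{\sqrt T}\,L_0
\]
nodes of the path are $s$-corners at all the other levels. There are at most $2^T$ exceptional sets. The choice of $R$ gives $(2D)^T\le R^{\eta T/3}\le J^{\eta/3}$, and the remaining factors are $J^{o(1)}$. The path thus has at most $J^{\eta/2}$ corners.
\end{proof}

\subsection{Construction of the cut}

We conclude with the standard rounding of a fractional cut by the level sets of a distance. For a node $v$, consider the path segments which join an input of mass at most $d^{-\gamma(p)-\eta}$ to $v$, through typical nodes only. Let $\nu(v)$ be the smallest number of corners on such a segment, endpoints included, or $+\infty$ if there is no such segment. Let $M=\lceil\delta J/6\rceil$. For $1\le a\le M$, let $Z_a$ be the set of corners $v$ with $\nu(v)=a$.

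Along a typical ascending path, $\nu(v_0)$ is $1$ if $v_0$ is a corner and $0$ otherwise. At each step $\nu$ increases by at most $1$, and it can increase only when the path arrives at a corner. Any segment considered in the definition of $\nu(v_J)$ is itself a typical ascending path, so $\nu(v_J)\ge M$ by Lemma \ref{lem:many}. The first node of the path at which $\nu\ge a$ therefore belongs to $Z_a$. Each $Z_a$ thus meets all typical ascending paths.

The sets $Z_a$ are disjoint, so by Lemma \ref{lem:few} one of them has mass at most $(J^{\eta/2}+1)/M$. Let $Z$ be its union with the set of non-typical nodes. It meets all ascending paths, and by (\ref{atypical}) its mass is at most
\[
\frac{6(J^{\eta/2}+1)}{\delta J}+J^{-2}\le J^{-1+\eta}.
\]
This proves Theorem \ref{thm:cut}. \qed

\section{Proof of Theorem \ref{thm:cubes}}\label{app:cubes}

Let $w$ be a random subcube of parameter $p$, and let $\tau=J^{2/3}$. Implicit constants depend only on $p$. The factors are independent, so for a node $v$ of layer $j$,
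\begin{equation}\label{mean}
\E\,w[v]^2=p^{|v|}(1-p)^{j-|v|}\,2^{-(J-j)} .
\end{equation}
We call this node \emph{balanced} if its order is within $\tau$ of $pj$. We call $w$ \emph{balanced} if, for every $j$, the number of factors $\mathbf e_0$ or $\mathbf e_1$ among the first $j$ is within $\tau$ of $2pj$. By Hoeffding's inequality, $w$ is balanced with probability at least $1/2$. From now on we condition on this event, which multiplies the expectation of a non-negative variable by at most $2$. By (\ref{mean}) and Hoeffding's inequality, the expected energy of $w$ on the unbalanced nodes of a layer is then at most $4e^{-2J^{1/3}}$.

The product $U_jw$ has $2pj+(1-2p)(J-j)+O(\tau)$ factors $\mathbf f$. Its non-zero values thus satisfy
\begin{equation}\label{values}
w[v]^2=2^{-2pj-(1-2p)(J-j)+O(\tau)} .
\end{equation}
At a balanced node, the right-hand side of (\ref{mean}) is $2^{-h(p)j-(J-j)+O(\tau)}$. Markov's inequality gives, for such a node,
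\[
\Pr\big[w[v]\ne0\big]\le2^{-(h(p)-2p)j-2p(J-j)+O(\tau)}\le d^{-(h(p)-2p)}\,2^{O(\tau)} .
\]
The last step uses $h(p)\le4p$, which holds because $p>p_0$.

Draw $2N$ independent copies of $w$. A gate is \emph{shared} if at least two copies have non-zero energy on it. The \emph{loss} of a copy is its total energy on the shared gates of all layers, plus its energy on the unbalanced outputs. The two inputs of a gate have the same order, so they are both balanced or both unbalanced. By independence, the expected loss of a copy is at most
\[
4(J+1)e^{-2J^{1/3}}+4NJ\,d^{-(h(p)-2p)}\,2^{O(\tau)}\le\tfrac12J^{-4}.
\]
There is thus a realization in which $N$ copies $w_1,\dots,w_N$ each have a loss at most $J^{-4}$. We fix it, together with its set of shared gates.

For $0\le j<J$, let $u_r^j$ be $U_jw_r$, set to zero on the inputs of the shared gates of layer $j+1$. For $1\le j\le J$, let $y_r^j$ be $U_jw_r$, set to zero on the outputs of the shared gates of layer $j$. For each $j$, the vectors $(u_r^j)_r$ have disjoint supports, and so do the vectors $(y_r^j)_r$. A gate which is not shared sees at most one copy. For $a\in\R^N_+$, the layer $j$ therefore maps $\sum_ra_ru_r^{j-1}$ exactly to $\sum_ra_ry_r^j$.

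For $1\le j<J$, the vector $y_r^j-u_r^j$ is the restriction of $y_r^j$ to the inputs of shared gates, minus the restriction of $u_r^j$ to the outputs of shared gates. Each of these two families has disjoint supports and norms at most $J^{-2}$. Hence
\[
\Big\|\sum_ra_r(y_r^j-u_r^j)\Big\|\le2J^{-2}\|a\| .
\]
Let $u_r=u_r^0$, and let $y_r$ be the restriction of $y_r^J$ to the balanced outputs. This restriction changes $\sum_ra_ry_r^J$ by at most $J^{-2}\|a\|$. Since layers are contractions, the errors add up to at most $(2J-1)J^{-2}\|a\|$, which proves (\ref{cubes}). The vectors $u_r$ and $y_r$ are obtained from unit vectors by removing an energy at most $J^{-4}$, which gives the bounds on their norms. The bound on $\|u_r\|_\infty$ is (\ref{values}) for $j=0$. \qed

\end{document}
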